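\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{A second-order theory of equilibrium prices in a nonconvex mean-field game model}
\author{Claude}
\date{Autonomous unpublished manuscript}

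\begin{document}
\maketitle

\begin{abstract}
We compute the price derivative of market demand in a deterministic mean-field game price-formation model with any finite number of assets. Trading costs are quadratic, holding costs are $C^2$ with bounded first and second derivatives, and the initial density is continuous with compact support. No convexity or nondegeneracy is assumed, so individual demands can jump. We prove that market demand is nevertheless directionally differentiable and semismooth at every price, with an explicit derivative. It is strictly Fr\'echet differentiable on a dense $G_\delta$ set of prices of full Gaussian measure, and it can have kinks even for smooth data. For every supply, this gives the sensitivity of the equilibrium price and a limit law for prices computed from sampled agents. Given exact evaluations of demand and of the response operator in our formula, a safeguarded Newton method converges globally and superlinearly for every supply. For generic supplies, a secant method converges R-superlinearly from demand evaluations alone.
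\end{abstract}

\section{Introduction}

This paper concerns the response of market demand to prices in a mean-field game, and the use of that response to compute equilibria. We take the price-formation model of~\cite{GS}, in the nonconvex form studied by Wang, Wu Fung, and Nurbekyan~\cite{WWN}, and allow $d\geq1$ assets.

Let $H=L^2(0,T;\R^d)$. An agent who starts from $x\in\R^d$ and follows the trading plan $\alpha\in H$ holds $z(t)=x+\int_0^t\alpha$ at time $t$. Facing a price $\omega\in H$, the agent solves
\begin{equation}\label{eq:agent}
\phi_\omega(x)=\min_{\alpha\in H}\,F(x,\alpha)+\langle\omega,\alpha\rangle,\qquad
F(x,\alpha)=\int_0^T\Big[\frac{c_0}{2}|\alpha|^2+V(z)\Big]dt+g(z(T)).
\end{equation}
Initial holdings have probability density $\rho_0$. Throughout, we assume that
\begin{equation}\label{eq:hyp}
c_0>0,\qquad V,g\in C^2(\R^d)\text{ have bounded first and second derivatives},\qquad \rho_0\in C_c(\R^d).
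\end{equation}
Then $F$ is $C^2$ on $\R^d\times H$, and we fix $\kappa$ with $\|\nabla^2F\|\leq\kappa$. For almost every $x$, problem~\eqref{eq:agent} has a unique solution $\alpha^*_{x,\omega}$. The \emph{market demand} is
\[
\cD[\omega]=\int_{\R^d}\alpha^*_{x,\omega}\,\rho_0(x)dx\in H.
\]

\begin{definition}
A price $\omega^*\in H$ is an equilibrium price for the supply $Q\in H$ if $\cD[\omega^*]=Q$.
\end{definition}

For one asset, it is shown in~\cite{WWN} that $Q-\cD$ is the gradient of the convex functional
\[
I[\omega]=\langle Q,\omega\rangle-\int\phi_\omega(x)\rho_0(x)dx,
\]
and that $I$ has a minimizer. This first-order theory settles existence. How the price reacts to supply, how it fluctuates when agents are sampled, and whether Newton's method applies are all questions about the derivative of $\cD$.

That derivative cannot be taken under the integral sign. When $V$ or $g$ is nonconvex, a small change of price makes a few agents switch to very different plans, and they contribute at first order. Moreover,~\eqref{eq:hyp} allows infinitely many switching surfaces, agents with a continuum of optimal plans, and conjugate points. We obtain the derivative without excluding any of these.

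To state the formula, let $A(x,p,\omega)=\dot z\in H$ be the plan produced by the initial value problem
\begin{equation}\label{eq:ivp}
c_0\dot z=-P-\omega,\qquad \dot P=-\nabla V(z),\qquad z(0)=x,\quad P(0)=p.
\end{equation}
Subscripts on $A$ denote partial derivatives. The function $\phi_\omega$ is semiconcave, so its Hessian $D^2\phi_\omega$ is a measure, whose Cantor part we denote by $D^2_c\phi_\omega$. The \emph{shock set} $\Sigma_\omega$ consists of the points where the superdifferential $\partial\phi_\omega(x)$ is a nontrivial segment $[p^-,p^+]$. At such a point both plans $\alpha^\pm=A(x,p^\pm,\omega)$ are optimal. Writing $(a\otimes b)h=\langle b,h\rangle a$, we define the \emph{response operator}
\begin{equation}\label{eq:S}
\begin{split}
S[\omega]={}&\int\big(\nabla^2_{\alpha}F(x,\alpha^*_{x,\omega})\big)^{-1}\rho_0\,dx
+\int_{\Sigma_\omega}\frac{(\alpha^+-\alpha^-)\otimes(\alpha^+-\alpha^-)}{|p^+-p^-|}\,\rho_0\,d\cH^{d-1}\\
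&+\int\rho_0\,A_p\,(-D_c^2\phi_\omega)(dx)\,A_p^*,
\end{split}
\end{equation}
where $A_p$ is evaluated at $(x,\nabla\phi_\omega(x),\omega)$. The first term comes from agents who adjust their plans smoothly. The other two are carried by a Lebesgue null set of agents.

\begin{definition}\label{def:regular}
A price $\omega$ is \emph{regular} if, for $\cH^{d-1}$-a.e.\ $x$ with $\rho_0(x)>0$, the solutions of~\eqref{eq:agent} lie on a line in $H$. This holds, in particular, if these agents have at most two optimal plans.
\end{definition}

Our main theoretical result is the following.

\begin{theorem}\label{thm:demand}
Assume~\eqref{eq:hyp}. There is $\Lambda<\infty$ such that every $S[\omega]$ is self-adjoint with $\kappa^{-1}\Id\leq S[\omega]\leq\Lambda\,\Id$. Moreover:
\begin{enumerate}
\item[(i)] For all $\omega,h\in H$,
\begin{equation}\label{eq:segment}
\cD[\omega+h]-\cD[\omega]=-\int_0^1S[\omega+sh]h\,ds.
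\end{equation}
\item[(ii)] At every $\omega\in H$, as $\|h\|\to0$,
\begin{align}
\cD[\omega+h]-\cD[\omega]&=-S[\omega]h-R_\omega(h)+o(\|h\|),\label{eq:Bdiff}\\
\cD[\omega+h]-\cD[\omega]&=-S[\omega+h]h+o(\|h\|).\label{eq:semismooth}
\end{align}
The positively homogeneous map $R_\omega$ is given explicitly by~\eqref{eq:R}.
\item[(iii)] The map $S$ is continuous at $\omega$ in operator norm if and only if $\omega$ is regular. In that case $R_\omega=0$, and $\cD$ is strictly Fr\'echet differentiable at $\omega$. Regular prices form a dense $G_\delta$ subset of $H$, of full measure for every nondegenerate Gaussian measure.
\item[(iv)] For every $d$, there are $C^\infty$ data satisfying~\eqref{eq:hyp} and a price at which $\cD$ is not G\^ateaux differentiable.
\end{enumerate}
\end{theorem}

We refer to~\eqref{eq:semismooth} as \emph{semismoothness}. It is the property needed by Newton's method, and it survives at the kinks in (iv).

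Theorem~\ref{thm:demand} determines the local behavior of equilibrium prices. As in the particle method of~\cite{WWN}, but keeping time continuous, draw $X_1,\dots,X_M$ independently from $\rho_0$ and set
\[
I_M[\omega]=\langle Q,\omega\rangle-\frac1M\sum_{j=1}^M\phi_\omega(X_j).
\]

\begin{theorem}\label{thm:price}
Assume~\eqref{eq:hyp}. Every $Q\in H$ has a unique equilibrium price $\omega^*=\omega^*(Q)$, and $\cE=S[\omega^*]+R_{\omega^*}$ is a bi-Lipschitz bijection of $H$. Moreover:
\begin{enumerate}
\item[(i)] $\omega^*(Q+k)=\omega^*(Q)+\cE^{-1}(-k)+o(\|k\|)$ as $\|k\|\to0$.
\item[(ii)] $I_M$ has a unique minimizer $\hat\omega_M$, and $\sqrt M(\hat\omega_M-\omega^*)$ converges in law in $H$ to $\cE^{-1}(G)$. Here $G$ is centered Gaussian with the covariance of $\alpha^*_{X_1,\omega^*}$.
\item[(iii)] The supplies whose equilibrium price is regular form a dense $G_\delta$ set. For them $\cE=S[\omega^*]$ is linear, and the limit in (ii) is Gaussian.
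\end{enumerate}
\end{theorem}

Our computational result concerns Algorithm~\ref{alg:main}. It has a Newton version, with $B_k=S[\omega_k]$, and a secant version, with $B_0=c_0^{-1}\Id$ and Broyden's update
\begin{equation}\label{eq:broyden}
B_{k+1}=B_k+\frac{(y_k-B_ks_k)\otimes s_k}{\|s_k\|^2},\qquad y_k=\cD[\omega_k]-\cD[\omega_k+s_k].
\end{equation}
The secant version evaluates demand twice per iteration and never locates a shock.

\begin{algorithm}[H]
\caption{Safeguarded Newton and secant iterations for the equilibrium price}\label{alg:main}
\begin{algorithmic}[1]
\Require Supply $Q$, initial price $\omega_0$, step size $0<\tau\leq1/\Lambda$.
\For{$k=0,1,2,\dots$}
\State $r_k\gets\cD[\omega_k]-Q$; stop if $r_k=0$.
\State Solve $B_ks_k=r_k$, and shorten $s_k$ to length $2\kappa\|r_k\|$ if it is longer.
\Statex \hspace{\algorithmicindent}If $B_k$ is singular, take instead $s_k\in\ker B_k$ of that length.
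\State $\omega_{k+1}\gets$ whichever of $\omega_k+s_k$ and $\omega_k+\tau r_k$ has the smaller residual $\|\cD[\cdot]-Q\|$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume~\eqref{eq:hyp}, and let all evaluations be exact. For all $Q,\omega_0\in H$, both versions of Algorithm~\ref{alg:main} satisfy $\|\omega_k-\omega^*\|\leq\kappa(1-\tau/\kappa)^k\|r_0\|$. Unless they stop at $\omega^*$:
\begin{enumerate}
\item[(i)] the Newton version satisfies $\|\omega_{k+1}-\omega^*\|=o(\|\omega_k-\omega^*\|)$;
\item[(ii)] if $\omega^*$ is regular, the secant version satisfies $\|\omega_k-\omega^*\|^{1/k}\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Differentiating the optimal plans of sampled agents, as automatic differentiation would, recovers only the first term of~\eqref{eq:S}; see Remark~\ref{rmk:AD}. In a double-well example from~\cite{WWN}, the shock term is more than four times as large as the first term for uniform price shifts. Newton's method without it is repelled by the equilibrium (Section~\ref{subsec:well}).
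\end{remark}

The main difficulty is that a perturbation of the price can break one shock into infinitely many smaller ones. We do not track the pieces. We show that, in the limit, their momentum intervals cover the original interval $[p^-,p^+]$ uniformly, and that optimality places each piece on a face of a convex envelope. These two facts determine the derivative.

Sections~\ref{subsec:related} and~\ref{subsec:modeling} review earlier work and the scope of the model. Section~\ref{sec:single} treats the problem of one agent, and Section~\ref{sec:demand} proves Theorem~\ref{thm:demand}(i)--(iii). Theorems~\ref{thm:price} and~\ref{thm:alg} are proved in Sections~\ref{sec:price} and~\ref{sec:alg}. Section~\ref{sec:examples} gives two examples, the first of which proves Theorem~\ref{thm:demand}(iv), and Section~\ref{sec:conclusion} concludes.

\subsection{Related work}\label{subsec:related}

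Our starting point is the observation, used in~\cite{WWN} to differentiate $I$ once, that an optimal plan is determined by its initial momentum. The primal-dual algorithm proposed there has no convergence proof for nonconvex costs. For one asset, convergence is known for a semi-Lagrangian scheme~\cite{AG} and, on a fixed grid, for an extragradient method~\cite{GG}. Liu and Pfeiffer~\cite{LP} obtain sublinear Frank--Wolfe rates and H\"older stability of dual variables for related nonconvex problems. Numerical analysis of first-order games under displacement monotonicity is carried out in~\cite{MO}. Newton's method is analyzed in~\cite{CT} for games with diffusion, where there are no shocks.

Debreu~\cite{Debreu} raised the question of whether a diffuse population of nonconvex agents has a continuously differentiable demand. The ensuing work on smoothing by aggregation~\cite{Sondermann,AMC,DDT80,DDT84} treats finitely many goods, under transversality, genericity, or dispersion hypotheses on preferences. Theorem~\ref{thm:demand} answers the question for the present model. Here the commodity space is infinite-dimensional, agents differ only in $d$ parameters, and the costs are arbitrary within~\eqref{eq:hyp}.

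Terms like the second one in~\eqref{eq:S} are familiar in two other settings. For $d=1$, the gradient of the value function solves a scalar balance law, and the motion of its shocks is described by the calculus of shift variations~\cite{BM,BG,Ulbrich}. That theory is one-dimensional and yields differentiability under structural or generic conditions. In semi-discrete optimal transport, the Hessian of the dual functional is an integral over cell boundaries, which leads to a convergent Newton method~\cite{KMT}. There, agents choose among finitely many alternatives. To our knowledge, the expansions~\eqref{eq:Bdiff} and~\eqref{eq:semismooth}, at every price and with no condition on the shock set, are new.

Several of our tools are classical. We lift Hessian measures to phase space in the spirit of~\cite{JJ}, and we use a form of the support theorem for Young measures~\cite{Balder}. Once Theorem~\ref{thm:demand} is available, the applications follow known patterns: semismooth Newton methods~\cite{QS}, the Hilbert--Schmidt estimate for Broyden's update~\cite{BDM,Sachs}, and limit laws for generalized equations~\cite{KR}.

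\subsection{Modeling considerations}\label{subsec:modeling}

Relative to~\cite{WWN}, we allow several assets and add continuity of $\nabla^2V$, $\nabla^2g$, and $\rho_0$. As there, the dynamics are deterministic and unconstrained. Evaluating $\cD$ requires global minimizers of~\eqref{eq:agent}. Theorem~\ref{thm:alg} counts price updates and says nothing about the cost of these inner problems. Constants may depend on all the data, including $d$ and $T$.

\section{Analysis of the problem of one agent}\label{sec:single}

We begin with the map $A$, which is differentiable whether or not shocks are present.

\begin{lemma}\label{lma:A}
The map $A\colon\R^d\times\R^d\times H\to H$ is $C^1$ with bounded derivative, and $A_\omega+c_0^{-1}\Id$ is uniformly bounded in Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
The integral form of~\eqref{eq:ivp} is a $C^1$ equation for $(z,P)\in C([0,T];\R^{2d})$, with a unique solution. Its linearization is a Volterra equation with a uniformly bounded kernel. By the implicit function theorem and Gr\"onwall's inequality, $(x,p,\omega)\mapsto P\in C([0,T];\R^d)$ is $C^1$ with bounded derivative. Now use $A=-(P+\omega)/c_0$.

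For the last assertion, a bounded operator $B\colon H\to C([0,T];\R^d)$ satisfies $\sum_j|Be_j(t)|^2\leq d\|B\|^2$ for every $t$ and every orthonormal basis $(e_j)$ of $H$. Integrate this in $t$ with $B=P_\omega$.
\end{proof}

Let $\cM_\omega(x)$ be the set of solutions of~\eqref{eq:agent}, and put
\[
\cP_\omega(x)=\{\nabla_xF(x,\alpha):\alpha\in\cM_\omega(x)\},\qquad L=T\|\nabla V\|_\infty+\|\nabla g\|_\infty.
\]
Most of the next lemma is in~\cite[Section~2]{WWN} for $d=1$.

\begin{lemma}\label{lma:basic}
For all $x\in\R^d$ and $\omega\in H$, the following hold.
\begin{enumerate}
\item[(a)] $\cM_\omega(x)\neq\emptyset$, and $p\mapsto A(x,p,\omega)$ is a bijection from $\cP_\omega(x)$ onto $\cM_\omega(x)$. Their elements satisfy $|p|\leq L$ and $|c_0\alpha+\omega|\leq L$.
\item[(b)] $\phi_\omega(x)$ is continuous in $(x,\omega)$, and $(x,\omega)\mapsto\cP_\omega(x)$ has closed graph.
\item[(c)] $\phi_\omega$ is $L$-Lipschitz, $\phi_\omega-\frac\kappa2|\cdot|^2$ is concave, and $\partial\phi_\omega(x)$ is the convex hull of $\cP_\omega(x)$.
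\item[(d)] For $\alpha\in\cM_\omega(x)$ and $h\in H$,
\begin{equation}\label{eq:concave}
\phi_{\omega+h}(x)\leq\phi_\omega(x)+\langle h,\alpha\rangle-\frac{\|h\|^2}{2\kappa}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The cost is coercive and weakly lower semicontinuous in $\alpha$, so minimizers exist. We have
\begin{equation}\label{eq:grad}
\nabla_\alpha F=c_0\alpha+P,\qquad\nabla_xF=P(0),\qquad P(t)=\nabla g(z(T))+\int_t^T\nabla V(z)ds.
\end{equation}
Hence every critical point of the cost solves~\eqref{eq:ivp} with $p=\nabla_xF(x,\alpha)$, and $|P|\leq L$. This proves (a).

These bounds make $\phi$ $L$-Lipschitz in $x$ and locally Lipschitz in $\omega$. Suppose $p_n\in\cP_{\omega_n}(x_n)$ and $(x_n,p_n,\omega_n)\to(x,p,\omega)$. The optimal plans $A(x_n,p_n,\omega_n)$ converge strongly to $A(x,p,\omega)$, which is therefore optimal and has $\nabla_xF=p$. This proves (b).

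The function $\phi_\omega$ is an infimum of functions with Hessian at most $\kappa$. So it is semiconcave, and $\cP_\omega(x)\subset\partial\phi_\omega(x)$. The superdifferential is the convex hull of the limits of gradients at nearby points~\cite[Theorem~3.3.6]{CS}, and these limits lie in $\cP_\omega(x)$ by (b). This proves (c).

For (d), use the competitor $\alpha-h/\kappa$ and the equation $\nabla_\alpha F(x,\alpha)+\omega=0$.
\end{proof}

In particular, $\alpha^*_{x,\omega}=A(x,\nabla\phi_\omega(x),\omega)$ wherever $\phi_\omega$ is differentiable. If $\omega_n\to\omega$, then $\nabla\phi_{\omega_n}\to\nabla\phi_\omega$ a.e., so $\cD$ is continuous.

\begin{proposition}\label{prp:smooth}
Fix $\omega$. For a.e.\ $x$, the operator $\nabla_\alpha^2F=\nabla_\alpha^2F(x,\alpha^*_{x,\omega})$ is positive and invertible, and the optimal plan is unique and $C^1$ in a neighborhood of $(x,\omega)$. Furthermore,
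\begin{equation}\label{eq:smooth}
\partial_\omega\alpha^*_{x,\omega}=-(\nabla_\alpha^2F)^{-1}=A_\omega+A_pA_x^*+A_p\nabla^2\phi_\omega(x)A_p^*.
\end{equation}
\end{proposition}
\begin{proof}
By Alexandrov's theorem, $\phi_\omega$ has a second-order expansion at a.e.\ $x$. Fix such a point and let $\alpha=\alpha^*_{x,\omega}$. The function $(y,\beta)\mapsto F(y,\beta)+\langle\omega,\beta\rangle-\phi_\omega(y)$ is nonnegative and vanishes at $(x,\alpha)$. Its second-order term there is thus a nonnegative quadratic form. It follows that $\nabla^2_\alpha F\geq0$, and that $\nabla^2_\alpha F\,\beta=0$ implies $\nabla^2_{x\alpha}F\,\beta=0$.

For such a $\beta$, let $(\delta z,\delta P)$ be the corresponding variation of $(z,P)$ in~\eqref{eq:grad}. Then
\[
c_0\,\delta\dot z=-\delta P,\qquad\delta\dot P=-\nabla^2V(z)\,\delta z,\qquad\delta z(0)=\delta P(0)=0,
\]
so $\beta=\delta\dot z=0$. Since $\nabla_\alpha^2F-c_0\Id$ is compact, $\nabla_\alpha^2F$ is invertible.

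By the implicit function theorem, the critical points near $\alpha$ form a $C^1$ branch over a neighborhood of $(x,\omega)$, with price derivative $-(\nabla^2_\alpha F)^{-1}$. By Lemma~\ref{lma:basic}(a),(b), all optimal plans for nearby data are close to $\alpha$, so they lie on this branch. Hence $\phi$ is $C^2$ near $(x,\omega)$, and
\[
\nabla_\omega\phi=\alpha^*=A(x,\nabla_x\phi,\omega).
\]
Differentiating in $x$ gives $\partial_x\alpha^*=A_x+A_p\nabla^2\phi_\omega$. Differentiating in $\omega$ and using the symmetry of mixed derivatives gives $\partial_\omega\alpha^*=A_\omega+A_p(\partial_x\alpha^*)^*$. This is~\eqref{eq:smooth}.
\end{proof}

We also need the following standard facts about a semiconcave function $\psi$ on $\R^n$; see~\cite{AA} and~\cite[Lemma~3.76, Theorems~3.78 and~3.96]{AFP}.
\begin{itemize}
\item We have $\nabla\psi\in BV_{\rm loc}$. The set where $\dim\partial\psi\geq2$ is $\cH^{n-1}$-null, and hence null for $D^2\psi$.
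\item On the set where $\partial\psi=[p^-,p^+]$ with $p^-\neq p^+$, the traces of $\nabla\psi$ are $p^\pm$, and
\begin{equation}\label{eq:jump}
D^2\psi=-\ell\,\nu\otimes\nu\,\cH^{n-1},\qquad\ell=|p^+-p^-|,\qquad\nu=(p^+-p^-)/\ell.
\end{equation}
\item Let a bar denote the average in $p$ over $\partial\psi(x)$, when this set is a point or a segment. For $f\in C^1(\R^n\times\R^n)$, Vol'pert's chain rule states that
\begin{equation}\label{eq:chain}
D[f(x,\nabla\psi)]=\nabla_xf(x,\nabla\psi)\,dx+D^2\psi\,\overline{\nabla_pf}.
\end{equation}
\end{itemize}

\section{Analysis of the market demand}\label{sec:demand}

Set $\mu_\omega=\kappa\,\Id\,dx-D^2\phi_\omega$, a measure with values in the positive semidefinite matrices. For $0\leq\chi\in C_c^\infty(\R^d)$,
\[
\int\chi\,d\tr\mu_\omega=\int(\kappa d\,\chi+\nabla\chi\cdot\nabla\phi_\omega)dx\leq\kappa d\,\|\chi\|_1+L\|\nabla\chi\|_1.
\]
Thus $\mu_\omega$ is locally bounded, uniformly in $\omega$. On $\Sigma_\omega$ we have $\overline{A_p}\,\nu=(\alpha^+-\alpha^-)/\ell$. Splitting $D^2\phi_\omega$ into its absolutely continuous, jump, and Cantor parts and using~\eqref{eq:smooth} and~\eqref{eq:jump}, we find that the integrals in~\eqref{eq:S} converge and that
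\begin{equation}\label{eq:S2}
S[\omega]=-\int\big(A_\omega+A_pA_x^*+\kappa A_pA_p^*\big)\rho_0\,dx+\int\rho_0\,\overline{A_p}\,\mu_\omega(dx)\,\overline{A_p}^{\,*}.
\end{equation}
The first integral is norm continuous in $\omega$, by dominated convergence.

By~\eqref{eq:S2} and Lemma~\ref{lma:A}, $\Lambda=\sup_\omega\|S[\omega]\|$ is finite, and $S[\omega]-c_0^{-1}\Id$ is Hilbert--Schmidt. The three terms in~\eqref{eq:S} are self-adjoint and nonnegative, and the first is at least $\kappa^{-1}\Id$. This proves the bounds on $S$ in Theorem~\ref{thm:demand}.

\begin{proposition}\label{prp:segment}
Identity~\eqref{eq:segment} holds for all $\omega,h\in H$.
\end{proposition}
\begin{proof}
The function $\Phi(x,s)=\phi_{\omega+sh}(x)$ is semiconcave on $\R^{d+1}$, being an infimum of functions with Hessian at most $\kappa$. Let $u=\nabla_x\Phi$. At points of differentiability,
\[
\partial_s\Phi=\langle h,A(x,u,\omega+sh)\rangle.
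\]
Apply~\eqref{eq:chain} in $\R^{d+1}$ to the right-hand side. Since distributional derivatives commute,
\[
D_su=D_x\partial_s\Phi=A_x^*h\,dx\,ds+D_x^2\Phi\,\overline{A_p}^{\,*}h.
\]
For $k\in H$, a second application of~\eqref{eq:chain} gives
\begin{equation}\label{eq:twice}
\begin{split}
D_s\langle k,A(x,u,\omega+sh)\rangle&=\langle k,A_\omega h\rangle\,dx\,ds+\overline{A_p}^{\,*}k\cdot D_su\\
&=\langle k,(A_\omega+A_pA_x^*)h\rangle\,dx\,ds+\overline{A_p}^{\,*}k\cdot D_x^2\Phi\,\overline{A_p}^{\,*}h.
\end{split}
\end{equation}
Here the bars are averages over $\partial\Phi(x,s)$, which is a point or a segment outside a set that is null for all measures involved. The projection of $\partial\Phi(x,s)$ onto $\R^d$ is $\partial\phi_{\omega+sh}(x)$, and projection preserves averages over segments. The bars therefore agree with those in~\eqref{eq:S2}. Also, $D^2_x\Phi=D^2\phi_{\omega+sh}(dx)\,ds$, as one sees by testing with smooth functions.

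Test~\eqref{eq:twice} with $\rho_0(x)\chi(s)$, where $\chi\in C_c^\infty(\R)$. This is justified by uniform approximation of $\rho_0$, since no derivative falls on it. We obtain
\[
\frac{d}{ds}\langle k,\cD[\omega+sh]\rangle=-\langle k,S[\omega+sh]h\rangle
\]
in distributions. As $\cD$ is continuous and $k$ is arbitrary,~\eqref{eq:segment} follows.
\end{proof}

Proposition~\ref{prp:segment} gives a derivative at almost every point of a line. To reach a prescribed price, we must identify the limits of $S$ there.

Fix $\omega$ and write $\Sigma=\Sigma_\omega$. For $x\in\Sigma$, with $\ell$ and $\nu$ as in~\eqref{eq:jump}, define
\[
a_x(q)=A(x,p^-+q\nu,\omega)\quad(0\leq q\leq\ell),\qquad K_x=\{q:p^-+q\nu\in\cP_\omega(x)\},\qquad m_x=\frac{\alpha^+-\alpha^-}{\ell}.
\]
The curve $a_x$ is $C^1$, the compact set $K_x$ contains $0$ and $\ell$, and $\cM_\omega(x)=a_x(K_x)$. For $h\in H$, let $\gamma_{x,h}$ be the largest convex function on $[0,\ell]$ that satisfies $\gamma_{x,h}\leq\langle h,a_x\rangle$ on $K_x$. It agrees with $\langle h,a_x\rangle$ at $0$ and $\ell$, and $|\gamma'_{x,h}|\leq\|h\|\sup\|A_p\|$. The correction term in~\eqref{eq:Bdiff} is
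\begin{equation}\label{eq:R}
R_\omega(h)=\int_{\Sigma}\left(\int_0^{\ell}\gamma_{x,h}'(q)\,\big(a_x'(q)-m_x\big)\,dq\right)\rho_0(x)\,d\cH^{d-1}(x).
\end{equation}
The measurability of the integrand will follow from the proof of Proposition~\ref{prp:ray}.

The next lemma describes how a shock can break up. For a pair $(q_0,q_1)$, we write
\[
q_\theta=(1-\theta)q_0+\theta q_1,\qquad v=\int_0^1a_x'(q_\theta)\,d\theta.
\]
Thus $v$ is the difference quotient of $a_x$ if $q_0\neq q_1$, and its derivative otherwise.

\begin{lemma}\label{lma:cover}
Let $\omega_n\to\omega$. After passing to a subsequence, there is a measurable family of probability measures $\pi_x$ on $K_x\times K_x$, $x\in\Sigma$, with the following properties.
\begin{enumerate}
\item[(a)] For $\cH^{d-1}$-a.e.\ $x\in\Sigma$, if $(q_0,q_1)$ has law $\pi_x$ and $\theta$ is independent and uniform on $[0,1]$, then $q_\theta$ is uniform on $[0,\ell]$.
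\item[(b)] For $\cH^{d-1}$-a.e.\ $x\in\Sigma$, there is a coordinate vector $e$ with $e\cdot\nu\neq0$ such that $\pi_x$-a.e.\ pair is approached along the line $x+\R e$. That is, along a further subsequence depending on the pair, there are $t_n\to0$ and $p_{n,i}\in\cP_{\omega_n}(x+t_ne)$ with $p_{n,i}\to p^-+q_i\nu$ for $i=0,1$.
\item[(c)] $S[\omega_n]\to S[\omega]+C$ in operator norm, where $C$ is the compact nonnegative operator
\begin{equation}\label{eq:C}
C=\int_\Sigma\E_{\pi_x}\big[(v-m_x)\otimes(v-m_x)\big]\,\ell\,\rho_0\,d\cH^{d-1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct $\pi_x$ and then verify the three properties.

\smallskip\noindent\textit{Step 1: Construction.}
Write $\mu_n=\mu_{\omega_n}$ and $\mu=\mu_\omega$. Let $p_n^-(x)$ and $p_n^+(x)$ be the lexicographically smallest and largest points of $\cP_{\omega_n}(x)$. These are Borel functions, and $\partial\phi_{\omega_n}=[p_n^-,p_n^+]$ outside a $\mu_n$-null set. Let $\Theta_n$ be the image of $\mu_n$ under $x\mapsto(x,p_n^-(x),p_n^+(x))$.

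The measures $\Theta_n$ are locally uniformly bounded, and their last two variables stay in the ball of radius $L$. Along a subsequence, they converge vaguely to a positive semidefinite measure $\Theta(dx,dp_0,dp_1)$. Its $x$-marginal is $\mu$, because $\mu_n\to\mu$ in distributions. By Lemma~\ref{lma:basic}(b), it is carried by $\{p_0,p_1\in\cP_\omega(x)\}$. In particular,
\begin{equation}\label{eq:off}
p_0=p_1=\nabla\phi_\omega(x)\qquad\text{$\Theta$-a.e.\ on }\{x\notin\Sigma\}.
\end{equation}

Disintegrate $\tr\Theta=\pi_x(dp_0,dp_1)\,\tr\mu(dx)$, and write $\Theta=N\tr\Theta$ with $N\geq0$ and $\tr N=1$. By~\eqref{eq:jump}, $\int N\,d\pi_x=\nu\otimes\nu$ for a.e.\ $x\in\Sigma$. Positivity forces $N$ to vanish on $\nu^\perp$, so $N=\nu\otimes\nu$ almost surely. Therefore
\begin{equation}\label{eq:on}
\Theta=\nu\otimes\nu\;\pi_x(dp_0,dp_1)\;\ell\,\cH^{d-1}(dx)\qquad\text{on }\{x\in\Sigma\}.
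\end{equation}
We regard $\pi_x$ as a measure on $K_x\times K_x$ through $p_i=p^-+q_i\nu$.

\smallskip\noindent\textit{Step 2: Proof of (a).}
Let $f$ be a polynomial on $\R^d$ and $\chi\in C_c^\infty(\R^d)$. Put $p_\theta=(1-\theta)p_0+\theta p_1$. The chain rule gives
\[
\int\chi(x)\,d\Theta_n\int_0^1\nabla f(p_\theta)\,d\theta=\int\big[\kappa\chi\,\nabla f(\nabla\phi_{\omega_n})+f(\nabla\phi_{\omega_n})\nabla\chi\big]dx.
\]
Pass to the limit, and apply the chain rule to $\phi_\omega$ on the right. The result is
\[
\int\chi(x)\,d\Theta\int_0^1\nabla f(p_\theta)\,d\theta=\int\chi\,d\mu\,\overline{\nabla f}.
\]
Since $\chi$ is arbitrary, this is an identity between measures in $x$. Restricting it to $\Sigma$ and using~\eqref{eq:on}, we obtain
\[
\E_{\pi_x}\int_0^1\nu\cdot\nabla f(p^-+q_\theta\nu)\,d\theta=\frac1\ell\int_0^\ell\nu\cdot\nabla f(p^-+q\nu)\,dq
\]
for a.e.\ $x\in\Sigma$. One exceptional set serves for all monomials, and hence for all $f$. Every polynomial in $q$ has the form $\nu\cdot\nabla f(p^-+q\nu)$, so (a) follows.

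\smallskip\noindent\textit{Step 3: Proof of (b).}
For $d=1$, it suffices to note that every point in the support of $\Theta$ is a limit of points $(x_n,p_n^-(x_n),p_n^+(x_n))$. For $d\geq2$, fix a coordinate vector $e$ and write $x=y+te$ with $y\perp e$. Then
\[
e\cdot\mu_ne=\mu_n^y(dt)\,dy,\qquad\mu_n^y=\kappa\,dt-\partial_t^2\phi_{\omega_n}(y+te)\geq0,\qquad\mu_n^y([-r,r])\leq2\kappa r+2L.
\]
Let $\Theta_n^y$ be the image of $\mu_n^y$ under $t\mapsto(t,p_n^-(y+te),p_n^+(y+te))$, so that $e\cdot\Theta_ne=\Theta_n^y\,dy$.

Choose a countable family $(f_j)\subset C_c(\R^{1+2d})$ that determines vague convergence of locally uniformly bounded measures. For each $j$, the functions $y\mapsto\int f_j\,d\Theta_n^y$ are uniformly bounded and converge in distributions. After multiplying the $f_j$ by small positive constants, the vectors $(\int f_j\,d\Theta^y_n)_j$ therefore converge weakly in the Hilbert space $\bigoplus_jL^2(e^{-|y|^2}dy)$.

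By Mazur's lemma, convex combinations of the tails of this sequence converge strongly, and a subsequence of them converges for a.e.\ $y$. Consequently $e\cdot\Theta e=\Theta^y\,dy$, where, for a.e.\ $y$, the measure $\Theta^y$ is a vague limit of convex combinations of tails of $(\Theta_n^y)_n$. It follows that $e\cdot\Theta e$ is carried by the Borel set of points $(y,t,p_0,p_1)$ such that every ball around $(t,p_0,p_1)$ has positive $\Theta_n^y$-measure for infinitely many $n$. These points are approached along $x+\R e$ in the sense of (b).

By~\eqref{eq:on}, $e\cdot\Theta e$ has the same null sets as $\pi_x\,\cH^{d-1}(dx)$ on $\{x\in\Sigma:e\cdot\nu\neq0\}$. These $d$ sets cover $\Sigma$, which proves (b).

\smallskip\noindent\textit{Step 4: Proof of (c).}
The last integral in~\eqref{eq:S2}, at the price $\omega_n$, equals
\[
\int\rho_0\,W_n\,d\Theta_n\,W_n^*,\qquad W_n(x,p_0,p_1)=\int_0^1A_p(x,p_\theta,\omega_n)\,d\theta.
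\]
The continuous functions $W_n$ converge uniformly on compact sets to the corresponding function $W$ at $\omega$. Since $\rho_0\in C_c$, the integral converges to $\int\rho_0W\,d\Theta\,W^*$. The convergence is in operator norm, because a continuous compactly supported function with values in a Banach space is a uniform limit of finite sums of scalar functions times fixed vectors.

By~\eqref{eq:off}, the part of this limit outside $\Sigma$ is the same as for $S[\omega]$. On $\Sigma$ we have $W\nu=v$, so the limit has density $\E_{\pi_x}[v\otimes v]$ with respect to $\ell\rho_0\cH^{d-1}$. For $S[\omega]$ the density is $m_x\otimes m_x$. Finally, $\E_{\pi_x}v=m_x$ by (a), and~\eqref{eq:C} follows.
\end{proof}

The operator $C$ may depend on the subsequence. The key point is that its value on the direction of approach does not.

\begin{proposition}\label{prp:ray}
Let $s_n>0$, $s_n\to0$, and $h_n\rightharpoonup h$ weakly in $H$. Then
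\begin{equation}\label{eq:ray}
\big(S[\omega+s_nh_n]-S[\omega]\big)h_n\to R_\omega(h)\qquad\text{strongly in }H.
\end{equation}
Furthermore,
\begin{equation}\label{eq:variance}
\langle h,R_\omega(h)\rangle=\int_\Sigma\int_0^\ell\big(\gamma'_{x,h}(q)-\langle h,m_x\rangle\big)^2dq\;\rho_0\,d\cH^{d-1}.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lma:cover} to any subsequence of $\omega_n=\omega+s_nh_n$. Since $C$ is compact, the left-hand side of~\eqref{eq:ray} converges to $Ch$ along a further subsequence. It suffices to identify $Ch$. Fix $x\in\Sigma$ satisfying (a) and (b) of the lemma, and abbreviate $\gamma=\gamma_{x,h}$ and $\psi=\langle h,a_x\rangle$.

\smallskip\noindent\textit{Claim 1.} For $\pi_x$-a.e.\ $(q_0,q_1)$, either $q_0=q_1\in\{0,\ell\}$, or $\gamma$ is affine between $q_0$ and $q_1$ and equals $\psi$ at both points.

\begin{proof}[Proof of Claim 1]
Take $e$, $t_n$, and $p_{n,i}$ from (b). Let $x_n=x+t_ne$ and $\alpha_{n,i}=A(x_n,p_{n,i},\omega_n)$, so that $\alpha_{n,i}\to a_x(q_i)$ strongly. The plan $\alpha_{n,i}$ is optimal at $(x_n,\omega_n)$ and is a competitor at $(x,\omega)$. Hence
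\[
\phi_{\omega_n}(x_n)\geq\phi_\omega(x)+t_n\,e\cdot p_{n,i}+s_n\langle h_n,\alpha_{n,i}\rangle-\tfrac\kappa2t_n^2.
\]
For $q\in K_x$, the plan $a_x(q)$ is optimal at $(x,\omega)$ and is a competitor at $(x_n,\omega_n)$. Hence
\[
\phi_{\omega_n}(x_n)\leq\phi_\omega(x)+t_n\,e\cdot(p^-+q\nu)+s_n\langle h_n,a_x(q)\rangle+\tfrac\kappa2t_n^2.
\]
Combine the two inequalities and divide by $|t_n|+s_n$. Along a subsequence, $(t_n,s_n)/(|t_n|+s_n)\to(\bar t,\bar s)$, with $\bar s\geq0$ and $|\bar t|+\bar s=1$. In the limit, both $q_0$ and $q_1$ minimize
\[
q\mapsto\bar t\,(e\cdot\nu)\,q+\bar s\,\psi(q)\qquad\text{over }K_x.
\]
If $\bar s=0$, the only minimizer is an endpoint of $[0,\ell]$, because $e\cdot\nu\neq0$. If $\bar s>0$, some affine function lies below $\psi$ on $K_x$ and touches it at $q_0$ and $q_1$. This affine function lies below $\gamma$, and by convexity it equals $\gamma$ between $q_0$ and $q_1$.
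\end{proof}

\noindent\textit{Claim 2.} With $\theta$ as in (a), we have $\langle h,v\rangle=\gamma'(q_\theta)$ almost surely.

\begin{proof}[Proof of Claim 2]
If $q_0\neq q_1$, then $\langle h,v\rangle$ is the difference quotient of $\psi$, and Claim~1 applies. If $q_0=q_1$, then $\langle h,v\rangle=\psi'(q_\theta)$, and $q_\theta$ belongs to $\{0,\ell\}\cup\{\psi=\gamma\}$. The Lipschitz functions $\psi$ and $\gamma$ have the same derivative at Lebesgue-a.e.\ point of this set. Since $q_\theta$ is uniformly distributed, it avoids the exceptional points almost surely.
\end{proof}

Recall that $v$ is the conditional expectation of $a_x'(q_\theta)$ given $(q_0,q_1)$, and that $\E v=m_x$. By Claim~2 and (a),
\[
\E\big[\langle h,v-m_x\rangle(v-m_x)\big]=\E\big[\langle h,v\rangle\big(a_x'(q_\theta)-m_x\big)\big]=\frac1\ell\int_0^\ell\gamma'\,(a_x'-m_x)\,dq.
\]
Inserting this in~\eqref{eq:C} gives $Ch=R_\omega(h)$. Likewise, $\E\langle h,v-m_x\rangle^2=\ell^{-1}\int_0^\ell(\gamma'-\langle h,m_x\rangle)^2dq$, which gives~\eqref{eq:variance}.
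\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demand}(i)--(iii)]
Part (i) is Proposition~\ref{prp:segment}.

\smallskip\noindent\textit{Part (ii).} We first show that $h_n\rightharpoonup h$ implies $R_\omega(h_n)\to R_\omega(h)$. Applying~\eqref{eq:ray} with each $h_n$ held fixed, choose $0<s_n<1/n$ such that
\[
\big\|(S[\omega+s_nh_n]-S[\omega])h_n-R_\omega(h_n)\big\|<1/n.
\]
Then apply~\eqref{eq:ray} to the sequence $(s_n,h_n)$.

Next, we claim that
\begin{equation}\label{eq:uniform}
S[\omega+h]h=S[\omega]h+R_\omega(h)+o(\|h\|).
\end{equation}
Otherwise, the relative error stays bounded away from zero along some sequence $s_nh_n$ with $\|h_n\|=1$ and $s_n\downarrow0$. We may assume that $h_n\rightharpoonup h$. Both $(S[\omega+s_nh_n]-S[\omega])h_n$ and $R_\omega(h_n)$ then tend to $R_\omega(h)$. Since $R_\omega$ is positively homogeneous, this is a contradiction.

Apply~\eqref{eq:uniform} to $sh$ for $0<s\leq1$, divide by $s$, and insert the result in~\eqref{eq:segment}. This gives~\eqref{eq:Bdiff}. Together,~\eqref{eq:Bdiff} and~\eqref{eq:uniform} give~\eqref{eq:semismooth}.

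\smallskip\noindent\textit{Part (iii).} For $h\in H$, let $\sigma_h(\omega)=\langle h,S[\omega]h\rangle$. By Lemma~\ref{lma:cover}(c), $\sigma_h$ is lower semicontinuous. By~\eqref{eq:ray},
\begin{equation}\label{eq:onesided}
\lim_{s\downarrow0}\sigma_h(\omega\pm sh)=\sigma_h(\omega)+\langle\pm h,R_\omega(\pm h)\rangle.
\end{equation}
We claim that the following are equivalent:
\begin{enumerate}
\item[(1)] $\sigma_h$ is continuous at $\omega$;
\item[(2)] $s\mapsto\sigma_h(\omega+sh)$ is continuous at $0$;
\item[(3)] $\langle h,a_x\rangle$ is affine on $K_x$ for $\rho_0\cH^{d-1}$-a.e.\ $x\in\Sigma_\omega$.
\end{enumerate}
Clearly (1) implies (2). If (2) holds, then~\eqref{eq:onesided} and~\eqref{eq:variance} show that $\gamma_{x,h}$ and $\gamma_{x,-h}$ are affine for $\rho_0\cH^{d-1}$-a.e.\ $x$. On $K_x$, the function $\langle h,a_x\rangle$ then lies both above and below its chord over $[0,\ell]$, which is (3).

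If (3) holds, take any sequence $\omega_n\to\omega$ in Lemma~\ref{lma:cover}. We have $\langle h,v\rangle=\langle h,m_x\rangle$ when $q_0\neq q_1$, and also when $q_0=q_1$ is not isolated in $K_x$. The isolated points are countable, so the remaining case has probability zero by (a). Hence $\langle h,Ch\rangle=0$ for every subsequential limit $C$, and (1) follows.

The set $\cM_\omega(x)=a_x(K_x)$ lies on a line if and only if $a_x$ is affine on $K_x$. Indeed, $a_x(q)-a_x(0)$ is a continuous function of time with initial value $-q\nu/c_0$. So $a_x(q)-a_x(0)=\lambda(a_x(\ell)-a_x(0))$ forces $\lambda=q/\ell$. Outside $\Sigma_\omega$, the optimal plan is unique $\cH^{d-1}$-a.e. Let $N_h$ be the set of discontinuity points of $\sigma_h$. We conclude that, for every orthonormal basis $(e_j)$ of $H$,
\begin{equation}\label{eq:irregular}
\{\omega:\omega\text{ is not regular}\}=\bigcup_jN_{e_j}=\bigcup_{h\in H}N_h.
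\end{equation}

In particular, continuity of $S$ at $\omega$ implies regularity. Conversely, at a regular price every subsequential limit $C$ vanishes, so $S$ is norm continuous there. Then $R_\omega=0$ by~\eqref{eq:ray}, and~\eqref{eq:segment} gives strict differentiability:
\begin{equation}\label{eq:strict}
\cD[\omega'']-\cD[\omega']=-S[\omega](\omega''-\omega')+o(\|\omega''-\omega'\|)\qquad\text{as }\omega',\omega''\to\omega.
\end{equation}

The discontinuity set of a real semicontinuous function on $H$ is a meagre $F_\sigma$ set. By~\eqref{eq:irregular}, regular prices form a dense $G_\delta$ set. By~\eqref{eq:onesided}, the restriction of $\sigma_h$ to a line parallel to $h$ has one-sided limits everywhere, so it has at most countably many discontinuities. Since (2) implies (1), the set $N_h$ meets each such line in an at most countable set. Given a nondegenerate Gaussian measure, let $(e_j)$ be an eigenbasis of its covariance. The coordinates are independent and have no atoms, so Fubini's theorem shows that each $N_{e_j}$ is null.
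\end{proof}

\begin{remark}\label{rmk:AD}
Fix $\omega$ and $h$. By Proposition~\ref{prp:smooth}, the sample demand $\cD_M[\omega]=M^{-1}\sum_j\alpha^*_{X_j,\omega}$ is almost surely differentiable at $\omega$. By the law of large numbers, $-\cD_M'[\omega]h$ converges to the first term of~\eqref{eq:S} applied to $h$. The other two terms vanish as operators only if $D^2\phi_\omega$ is absolutely continuous on $\{\rho_0>0\}$. Indeed, $\overline{A_p}$ is injective, because $\overline{A_p}\,\xi$ is continuous in time with initial value $-\xi/c_0$.
\end{remark}

\section{Analysis of the equilibrium price}\label{sec:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
By~\eqref{eq:segment}, the map $-\cD$ is $\Lambda$-Lipschitz and strongly monotone with constant $\kappa^{-1}$. It is therefore a bijection of $H$ with $\kappa$-Lipschitz inverse. This gives existence and uniqueness of $\omega^*$, together with
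\begin{equation}\label{eq:residual}
\kappa^{-1}\|\omega-\omega^*\|\leq\|\cD[\omega]-Q\|\leq\Lambda\|\omega-\omega^*\|.
\end{equation}
By~\eqref{eq:Bdiff}, $\cE$ is a pointwise limit of difference quotients of $-\cD$. It has the same Lipschitz and monotonicity constants, so it too is a bi-Lipschitz bijection. Part (iii) follows from Theorem~\ref{thm:demand}(iii), since $\cD$ is a homeomorphism.

For (i), let $h=\omega^*(Q+k)-\omega^*(Q)$. Then $\|h\|\leq\kappa\|k\|$, and~\eqref{eq:Bdiff} reads $\cE(h)=-k+o(\|k\|)$. Apply $\cE^{-1}$.

For (ii), inequality~\eqref{eq:concave} shows that the continuous functional $I_M$ is strongly convex. So $\hat\omega_M$ exists, is unique, and depends continuously on the sample. For each fixed $\omega$, the same inequality gives, almost surely,
\[
0\geq I_M[\hat\omega_M]-I_M[\omega]\geq\langle Q-\cD_M[\omega],\hat\omega_M-\omega\rangle+\frac{\|\hat\omega_M-\omega\|^2}{2\kappa},
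\]
and hence
\begin{equation}\label{eq:sample}
\|\hat\omega_M-\omega\|\leq2\kappa\|\cD_M[\omega]-Q\|.
\end{equation}
Set
\[
G_M=\sqrt M(\cD_M[\omega^*]-Q),\qquad Z_M=\cE^{-1}(G_M),\qquad h_M=\sqrt M(\hat\omega_M-\omega^*).
\]
The plans $\alpha^*_{X_j,\omega^*}$ are bounded in $H$ and have mean $Q$. By the central limit theorem in Hilbert space, $G_M\to G$ and $Z_M\to\cE^{-1}(G)$ in law.

Fix $h\in H$ and let $\omega'=\omega^*+h/\sqrt M$. Then
\[
\sqrt M(\cD_M[\omega']-Q)=G_M+\sqrt M(\cD[\omega']-\cD[\omega^*])+\xi_M,
\]
where $\xi_M$ is a normalized sum of independent centered terms. By Lemma~\ref{lma:basic} and dominated convergence,
\[
\E\|\xi_M\|^2\leq\E\|\alpha^*_{X_1,\omega'}-\alpha^*_{X_1,\omega^*}\|^2\to0.
\]
The middle term tends to $-\cE(h)$ by~\eqref{eq:Bdiff}. Thus~\eqref{eq:sample} at $\omega'$ gives
\begin{equation}\label{eq:net}
\|h_M-h\|\leq2\kappa\|G_M-\cE(h)\|+o_{\mathbb P}(1)\leq2\kappa\Lambda\|Z_M-h\|+o_{\mathbb P}(1).
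\end{equation}

Let $\varepsilon>0$. By tightness, there is a finite subset of $H$ such that, for every $M$, the vector $Z_M$ is within $\varepsilon$ of this set with probability at least $1-\varepsilon$. Applying~\eqref{eq:net} to its elements, we get $\|h_M-Z_M\|\leq(1+2\kappa\Lambda)\varepsilon+o_{\mathbb P}(1)$ on that event. Hence $h_M-Z_M\to0$ in probability, which proves (ii).
\end{proof}

\section{A Newton-type algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} is well defined. In the Newton version, $\|B_k^{-1}\|\leq\kappa$, so the step is never shortened. In the secant version, $B_k-c_0^{-1}\Id$ has finite rank, so $B_k$ is either invertible or has a nontrivial kernel.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The map $S$ is weakly Borel measurable, since each $\sigma_h$ is semicontinuous. By~\eqref{eq:segment},
\[
\cD[\omega_k+\tau r_k]-Q=\Big(\Id-\tau\int_0^1S[\omega_k+s\tau r_k]\,ds\Big)r_k.
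\]
The operator in parentheses is self-adjoint with spectrum in $[0,1-\tau/\kappa]$. Thus $\|r_{k+1}\|\leq(1-\tau/\kappa)\|r_k\|$, and~\eqref{eq:residual} gives the linear bound. In particular, $\omega_k\to\omega^*$ and $s_k\to0$.

\smallskip\noindent\textit{Part (i).} Applying~\eqref{eq:semismooth} at $\omega^*$ gives $r_k=-S[\omega_k](\omega_k-\omega^*)+o(\|\omega_k-\omega^*\|)$. Since $\|S[\omega_k]^{-1}\|\leq\kappa$, it follows that $\omega_k+s_k-\omega^*=o(\|\omega_k-\omega^*\|)$. By the choice of $\omega_{k+1}$ and~\eqref{eq:residual},
\[
\|\omega_{k+1}-\omega^*\|\leq\kappa\Lambda\|\omega_k+s_k-\omega^*\|=o(\|\omega_k-\omega^*\|).
\]

\noindent\textit{Part (ii).} Put $\Delta_k=B_k-S[\omega^*]$, which is Hilbert--Schmidt, and
\[
\varepsilon_k=\frac{\|\Delta_ks_k\|}{\|s_k\|},\qquad\delta_k=\frac{\|y_k-S[\omega^*]s_k\|}{\|s_k\|}.
\]
Since $\omega^*$ is regular,~\eqref{eq:strict} gives $\delta_k\to0$. We claim that
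\begin{equation}\label{eq:ratio}
\|r_{k+1}\|\leq2\kappa(\varepsilon_k+\delta_k)\|r_k\|.
\end{equation}
If $B_ks_k=r_k$, the residual at $\omega_k+s_k$ is $B_ks_k-y_k$, and~\eqref{eq:ratio} follows from $\|s_k\|\leq2\kappa\|r_k\|$. Otherwise $\|B_ks_k\|\leq\|s_k\|/(2\kappa)$, while $\|S[\omega^*]s_k\|\geq\|s_k\|/\kappa$. Then $2\kappa\varepsilon_k\geq1$, and~\eqref{eq:ratio} follows from $\|r_{k+1}\|\leq\|r_k\|$.

By~\eqref{eq:broyden}, $\Delta_{k+1}$ agrees with $\Delta_k$ on $s_k^\perp$ and maps $s_k$ to $y_k-S[\omega^*]s_k$. Hence
\[
\|\Delta_{k+1}\|_{\rm HS}^2=\|\Delta_k\|_{\rm HS}^2-\varepsilon_k^2+\delta_k^2,
\qquad\text{so}\qquad
\sum_{k<n}\varepsilon_k^2\leq\|\Delta_0\|^2_{\rm HS}+\sum_{k<n}\delta_k^2=o(n).
\]
Multiplying the inequalities~\eqref{eq:ratio} and comparing geometric and arithmetic means, we obtain
\[
\Big(\frac{\|r_n\|}{\|r_0\|}\Big)^{1/n}\leq\frac{2\kappa}{n}\sum_{k<n}(\varepsilon_k+\delta_k)\to0.
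\]
The conclusion follows from~\eqref{eq:residual}.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $c_0=T=1$, and we start with $d=1$.

\subsection{Case One: three optimal plans}

\begin{proof}[Proof of Theorem~\ref{thm:demand}(iv)]
Take $V(z)=\cos z$. Since $|V''|\leq1<\pi^2$, the action $\int_0^1(\dot z^2/2+\cos z)dt$ is uniformly convex on paths with $z(0)=0$ and $z(1)=y$. It has a unique minimizer $z_y$, and $z_0\equiv0$. By the implicit function theorem, the minimal action $U(y)$ is smooth. Also $U\geq-1$.

Choose $\chi\in C_c^\infty(\R;[0,1])$ equal to $1$ on $[-1,3]$, and set
\[
g(y)=\chi(y)\big(y^2(y-1)^2(y-2)^2-U(y)\big)+2(1-\chi(y)).
\]
Then $g$ is smooth with bounded derivatives, and $g+U\geq0$ vanishes exactly on $\{0,1,2\}$. At the price $\omega=0$, the agent $x=0$ therefore has exactly three optimal plans, $\dot z_0,\dot z_1,\dot z_2$. If they were collinear, their endpoints would force $z_2=2z_1$. The equation $\ddot z=-\sin z$ at $t=1$ would then give $\sin2=2\sin1$, which is false.

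Thus $K_0=\{0,\bar q,\ell\}$ with $0<\bar q<\ell$, and $w=a_0(\bar q)-a_0(0)-\bar q\,m_0\neq0$. If $\langle h,w\rangle\geq0$, the envelope $\gamma_{0,h}$ is the chord. Otherwise it is the broken line through the three points. The contribution of $x=0$ to~\eqref{eq:R} is therefore
\[
c\,\rho_0(0)\min\{\langle h,w\rangle,0\}\,w,\qquad c=\frac1{\bar q}+\frac1{\ell-\bar q}.
\]
Let $\rho_0$ be a smooth density supported in $[-r,r]$ with its maximum at $0$. The other shocks contribute at most $C\|h\|\rho_0(0)\,\mu_0([-r,r]\setminus\{0\})$ in norm, where $\mu_0$ is the measure $\mu_\omega$ at $\omega=0$ and the constant $C$ does not depend on $\rho_0$. Hence
\[
\|R_0(w)+R_0(-w)\|\geq\rho_0(0)\Big(c\|w\|^3-2C\|w\|\,\mu_0([-r,r]\setminus\{0\})\Big)>0
\]
for small $r$. By~\eqref{eq:Bdiff}, the directional derivative of $\cD$ at $0$ is not linear.

For $d\geq2$, let $V$ and $g$ depend on the first coordinate only, and take a product density. The demand for the first asset is then the one just constructed.
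\end{proof}

\subsection{Case Two: a double-well terminal cost}\label{subsec:well}

The third experiment of~\cite{WWN} uses
\[
V=0,\qquad g(z)=25(z-\tfrac14)^2(z-\tfrac34)^2,\qquad\rho_0=\mathbf 1_{[0,1]},\qquad Q(t)=\sin10t.
\]
These data do not satisfy~\eqref{eq:hyp}, so we compute the terms of~\eqref{eq:S} directly.

Let $\lambda=\int_0^1\omega$ and $r=x-\frac12-\lambda$. An optimal plan has the form $\alpha=-(\omega-\lambda)+\eta+\frac12-x$, where $\eta=z(1)-\frac12$ minimizes
\[
25\eta^4-\tfrac{21}{8}\eta^2-r\eta.
\]
For $r\neq0$, the minimizer $\eta(r)$ is unique, has the sign of $r$, and satisfies $|\eta|>\sqrt{21}/20$. Consequently $\eta'=(300\eta^2-\frac{21}4)^{-1}<\frac2{21}$. At $r=0$, it jumps by $\sqrt{21}/10$. The demand is
\[
\cD[\omega]=-(\omega-\lambda)+f(\lambda),\qquad f(\lambda)=\int_0^1\eta(x-\tfrac12-\lambda)\,dx.
\]
At equilibrium, $|f(\lambda^*)|=|\int_0^1Q|\leq\frac15<\sqrt{21}/20$. Both signs of $\eta$ must therefore occur, so the shock $x=\frac12+\lambda^*$ lies in $(0,1)$. Near $\lambda^*$,
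\[
-f'(\lambda)=b(\lambda)+\frac{\sqrt{21}}{10},\qquad0<b(\lambda)=\int_0^1\eta'(x-\tfrac12-\lambda)\,dx<\frac2{21}.
\]
These are the first and second terms of~\eqref{eq:S}, acting on constant functions. The second exceeds the first by a factor greater than $21\sqrt{21}/20>4.8$.

Newton's method with the first term alone updates the mean price by $\lambda\mapsto\lambda+(f(\lambda)-f(\lambda^*))/b(\lambda)$. The derivative of this map at $\lambda^*$ is $-\sqrt{21}/(10\,b(\lambda^*))<-4.8$, so the equilibrium is repelling.

\section{Conclusion}\label{sec:conclusion}

Under~\eqref{eq:hyp}, dispersion in initial holdings is enough to turn discontinuous individual demands into a semismooth market demand. Its derivative is the average of the individual derivatives plus terms carried by a null set of agents. Kinks can occur only when agents with three non-collinear optimal plans occupy a set of positive $\cH^{d-1}$-measure. This description gives the sensitivity and sampling law of the equilibrium price, and superlinearly convergent price iterations when demand is evaluated exactly.

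The proofs rest on two features of the model: the value is semiconcave, and an optimal plan is a $C^1$ function of its initial state, its initial momentum, and the price. State or control constraints can destroy the second feature, and we do not know whether demand remains semismooth in their presence.

\end{document}
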